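# Sliced-Wasserstein on Symmetric Positive Definite Matrices with Arbitrary Slicing Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributions of covariance matrices can be compared cheaply with the Sliced-Wasserstein distance SPDSW, whose main guarantee is a Hölder comparison with the Wasserstein distance. The best exponent in this comparison was recently found for uniformly distributed directions. We determine it for every law of the directions and every order $p\ge1$, through an explicit geometric formula. We also find the whole modulus of continuity for every law, up to a logarithm, and up to constants when $p=1$. Finally, we show that the sharp inequality holds for the Monte-Carlo estimate with $L$ directions, simultaneously for all pairs of measures, with an additive error of optimal order. For $d\times d$ matrices and $N=d(d+1)/2$, this order is $(\log L/L)^{1/(N-1)}$ if $p\le2$, and $L^{-1/(N-1)}$ if $p>2$.

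## 1 Introduction

An M/EEG recording cut into short windows yields a cloud of covariance matrices. Comparing two subjects or two sessions then amounts to comparing two probability measures on the symmetric positive definite (SPD) matrices.

Optimal transport is well suited to this task, but it is expensive. Bonet et al. (2023) therefore introduced SPDSW, which averages one-dimensional transport costs along Log-Euclidean geodesics. Their Theorem 2.8, based on Bonnotte (2013), bounds the Wasserstein distance on a ball by a power of SPDSW. They also asked whether their bounds survive a cheaper way of drawing directions.

The Euclidean theory has advanced since then. For $p=1$, Carlier et al. (2025) found the optimal exponent for uniform directions, while Bobkov and Götze (2024) and Niles-Weed and Shkrob (2026) settled the max-sliced case. Zighem (2026) obtained the optimal exponents of both distances for all $p$. Cholaquidis (2026) showed that for a supremum over directions missing a cap, stability is at best logarithmic.

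These results leave open the exponent for a general slicing law. Such laws arise when the directions are learned (Nguyen et al., 2021), and when symmetric matrices are drawn through their spectrum. Moreover, the law used in a computation always has finite support.

**Contributions.** We extend the sharp comparison from the uniform law to all laws.

- We give a formula for the optimal Hölder exponent, for every law and every $p$ (Theorem 2.3). The sliced exponents of Carlier et al. and Zighem are special cases.
- We bound the modulus of continuity from both sides, with constants independent of the law (Theorem 2.2).
- We prove the sharp inequality for the Monte-Carlo estimate, with the optimal additive error. A logarithm is needed exactly when $p\le2$ (Theorem 2.5).
- We compute the exponent for a family of spectral samplers (Proposition 3.1).

## 2 Sliced-Wasserstein with a general slicing law

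This section states the results. All proofs are in Appendix A.

### 2.1 Euclidean comparisons

Let $\mathbb S$ be the unit sphere of $\mathbb R^N$, with dimension $D=N-1$, geodesic distance $\varrho$, open caps $B(\theta,r)$ and uniform law $\sigma$. For $1\le p<\infty$, set
$$\gamma_p=2+\frac{N-2}{\min\{p,2\}},\qquad \alpha_p=\frac1{\max\{p,\gamma_p\}} .$$
Let $\omega_p(\delta)=\delta^{\alpha_p}$, except that $\omega_p(\delta)=(\delta\log(e+1/\delta))^{1/p}$ when $p=(N+2)/2$. For measures on the unit ball and uniform directions, Zighem (2026) proved that $W_p\le C\omega_p(\mathrm{SW}_p)$ and that $\alpha_p$ is optimal. In this normalization, the exponent of Bonet et al. (2023) is $1/(p(N+1))$.

### 2.2 Background on SPD matrices

Fix $d\ge2$ and $N=d(d+1)/2$, so that $D\ge2$. We identify the symmetric matrices $S_d(\mathbb R)$, with the Frobenius product, with $\mathbb R^N$. The Log-Euclidean distance on $S_d^{++}(\mathbb R)$ is $\|\log X-\log Y\|_F$. We write $W_p$ for the associated Wasserstein distance and $\mathcal B_R$ for the closed ball of radius $R$ around $I_d$. For $A\in\mathbb S$, the coordinate of $X$ along the geodesic $t\mapsto\exp(tA)$ is $t^A(X)=\mathrm{Tr}(A\log X)$.

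Thus $\log$ is an isometry onto $\mathbb R^N$ that makes each $t^A$ linear. The results of this section hold equally in $\mathbb R^N$ for any $N\ge3$.

### 2.3 Construction of $\mathrm{SPDSW}_{p,\lambda}$

**Definition 2.1.** For a Borel probability measure $\lambda$ on $\mathbb S$, let
$$\mathrm{SPDSW}_{p,\lambda}^p(\mu,\nu)=\int_{\mathbb S}W_p^p(t^A_\#\mu,t^A_\#\nu)\,d\lambda(A),$$
$$\Omega(\delta)=\sup\{W_p^p(\mu,\nu):\ \mu,\nu\in\mathcal P(\mathcal B_1),\ \mathrm{SPDSW}_{p,\lambda}(\mu,\nu)\le\delta\}.$$
Let $\alpha(p,\lambda)$ be the supremum of the $\alpha\ge0$ for which there is a constant $C$ such that $W_p\le CR^{1-\alpha}\mathrm{SPDSW}_{p,\lambda}^\alpha$ on $\mathcal P(\mathcal B_R)$ for all $R>0$.

By dilation in the log space, it suffices to consider $R=1$. The inequality $\mathrm{SPDSW}_{p,\lambda}\le W_p$ always holds. Since $A$ and $-A$ give the same cost, **we always replace $\lambda$ by its symmetrization**.

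We attach two quantities to $\lambda$. The first is geometric. For a nonempty finite set $E\subset\mathbb S$, put
$$E^r=\bigcup_{\tau\in E}B(\tau,r),\qquad \Delta_r(E)=\max_{\theta\in E}\sum_{\tau\in E}\frac r{r+\varrho(\theta,\tau)} .$$
Then define
$$\mathcal I(r)=\sup_{E\ r\text{-separated}}\frac{|E|}{\Delta_r(E)^{1/2}\,\lambda(E^r)^{1/p}},\qquad \iota(p,\lambda)=\limsup_{r\to0}\frac{\log\mathcal I(r)}{\log(1/r)}\in[0,\infty].$$
This index is large when $\lambda$ gives little mass to the neighborhood of many well-spread directions.

The second is a polynomial norming constant. Fix a nonnegative $\chi\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\chi(2^jr)=1$ for $r>0$. With $\mathcal F$ the Fourier transform, set
$$\|g\|_{\mathcal A}=\|\mathcal F^{-1}g\|_{L^1(\mathbb R^N)},\qquad \|u\|_*=\big\|\chi(|\xi|)\,u(\xi/|\xi|)\big\|_{\mathcal A}$$
for functions $g$ on $\mathbb R^N$ and $u$ on $\mathbb S$. Let $\Pi_n$ be the real polynomials of degree at most $n$, restricted to $\mathbb S$, and let
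$$K_n=\sup\{\|P\|_*:\ P\in\Pi_n,\ \|P\|_{L^p(\lambda)}\le1\}\in[1,\infty].$$

### 2.4 Properties of $\mathrm{SPDSW}_{p,\lambda}$

**Topology.** The constants $K_n$ govern the comparison at all scales.

**Theorem 2.2.** *There are $c,C>0$, depending only on $d$ and $p$, with the following property. For any $\lambda$ and any $\delta\ge0$, put $m(n)=\min\{1,n\delta K_n\}$, where $0\cdot\infty=\infty$. Then*
$$c\,\sup_{n\ge1}n^{-p}m(n)\ \le\ \Omega(\delta)\ \le\ C\sum_{n\in\{1,2,4,\dots\}}n^{-p}m(n).$$
*For $p=1$, the supremum and the sum are comparable, uniformly in $\lambda$ and $\delta$.*

If $X$ denotes the supremum, each term of the sum is at most $\min\{X,n^{-p}\}$. So for every $p$, the two sides differ by a factor $O(\log(2/X))$ at most. Estimating $K_n$ geometrically gives our main result.

**Theorem 2.3.** *For every $\lambda$ and every $1\le p<\infty$,*
$$\alpha(p,\lambda)=\frac1{\max\{p,\ 1+\iota(p,\lambda)\}} .$$

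Single caps already decide whether the exponent is positive. Let
$$s(\lambda)=\limsup_{r\to0}\frac{\log\inf_{\theta\in\mathbb S}\lambda(B(\theta,r))}{\log r}\in[D,\infty].$$
For a law of full support, this is its upper Minkowski dimension (Falconer et al., 2023).

**Corollary 2.4.** *With $s=s(\lambda)$,*
$$\max\{s/p,\ \gamma_p-1\}\le\iota(p,\lambda)\le\gamma_p-1+(s-D)/p .$$
*Hence a Hölder comparison holds if and only if $s<\infty$, and $\alpha(1,\lambda)=1/(1+s)$. No law has an exponent above $\alpha_p$, and every law with $s=D$ has exponent $\alpha_p$.*

**Statistical properties.** Let $A_1,\dots,A_L$ be independent with law $\lambda$, and let $\hat\lambda$ be their symmetrized empirical measure. The quantity computed in practice is $\mathrm{SPDSW}_{p,\hat\lambda}$. The Monte-Carlo bound of Bonet et al. (2023, Proposition 2.10) concerns a fixed pair of measures. The next result holds for all pairs at once, including pairs optimized after the directions have been drawn.

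**Theorem 2.5.** *Assume that $\lambda\ge\kappa\sigma$ for some $\kappa>0$, and that $\lambda$ has a bounded density on some cap. For $L\ge2$, let*
$$\eta_L=(\log L/L)^{1/D}\quad\text{if }p\le2,\qquad \eta_L=L^{-1/D}\quad\text{if }p>2 .$$

1. *For each $\varepsilon>0$ there is $C=C(d,p,\kappa,\varepsilon)$ such that, with probability at least $1-\varepsilon$, for all $R>0$ and all $\mu,\nu\in\mathcal P(\mathcal B_R)$,*
$$W_p(\mu,\nu)\le CR\Big[\omega_p\big(\mathrm{SPDSW}_{p,\hat\lambda}(\mu,\nu)/R\big)+\eta_L\Big].$$
2. *For each $C$ there is $c>0$ such that, with probability tending to one as $L\to\infty$, some $\mu,\nu\in\mathcal P(\mathcal B_1)$ satisfy*
$$W_p(\mu,\nu)\ge C\,\omega_p\big(\mathrm{SPDSW}_{p,\hat\lambda}(\mu,\nu)\big)+c\,\eta_L .$$
*For $p>2$, such a pair exists for every choice of $L$ directions.*

For $p>2$, independent directions are therefore as good as the best design, up to constants. Krieg and Sonnleitner (2024) found a similar dichotomy for the recovery of Sobolev functions from random points.

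## 3 From Slicing Laws to Samplers in $S_d(\mathbb R)$

Let $V(\theta)=\prod_{i<j}|\theta_i-\theta_j|$ and $\beta\ge0$. Draw a Haar orthogonal matrix $Q$ and, independently, $\theta\in S^{d-1}$ with density proportional to $V^\beta$. Let $\lambda_\beta$ be the law of $Q\,\mathrm{diag}(\theta)Q^T$. By Weyl's integration formula, $d\lambda_\beta/d\sigma$ is proportional to $V^{\beta-1}$, evaluated at the eigenvalues.

Algorithm 1 of Bonet et al. (2023) samples from $\lambda_0$. Their Lemma 2.4 identifies this law with $\sigma$, but its density is in fact proportional to $1/V$. Their cheaper sampler $(Z+Z^T)/\|Z+Z^T\|_F$, with $Z$ standard Gaussian, has law $\lambda_1=\sigma$. Both satisfy the assumptions of Theorem 2.5. Stronger repulsion between eigenvalues produces new exponents.

**Proposition 3.1.** *If $0\le\beta\le1$, then $\alpha(p,\lambda_\beta)=\alpha_p$ for all $p$. If $b=\beta-1>0$ and $1\le p\le2$, then*
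$$\alpha(p,\lambda_\beta)=\frac p{p+D+b\binom{d-1}2+\max\{p-1,\ b(d-1)\}} .$$

The term $b(d-1)$ comes from the single direction $I_d/\sqrt d$. The term $p-1$ comes from a circle of directions with $d-1$ equal eigenvalues.

## 4 Conclusion

We determined the optimal exponent between $W_p$ and SPDSW for every slicing law, and the optimal error caused by sampling the directions. These are worst-case results, with constants that depend on the dimension. We do not decide for which laws the supremum $\alpha(p,\lambda)$ is attained. In particular, $\omega_p$ retains the logarithm of Zighem (2026) at $p=(N+2)/2$. It would also be interesting to obtain similar results for the Affine-Invariant metric.

## References

- Bobkov, S. G. and Götze, F. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.
- Bonet, C., Malézieux, B., Rakotomamonjy, A., Drumetz, L., Moreau, T., Kowalski, M., and Courty, N. Sliced-Wasserstein on symmetric positive definite matrices for M/EEG signals. ICML, 2023.
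- Bonnotte, N. *Unidimensional and evolution methods for optimal transportation.* PhD thesis, Paris 11, 2013.
- Brudnyi, Yu. and Ganzburg, M. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
- Carlier, G., Figalli, A., Mérigot, Q., and Wang, Y. Sharp comparisons between sliced and standard 1-Wasserstein distances. arXiv:2510.16465, 2025.
- Cholaquidis, A. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456, 2026.
- Córdoba, A. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.
- Dai, F. and Xu, Y. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.
- Falconer, K., Fraser, J., and Käenmäki, A. Minkowski dimension for measures. *Proc. Amer. Math. Soc.*, 2023.
- Haussler, D. and Welzl, E. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
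- Kovrijkine, O. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 2001.
- Krieg, D. and Sonnleitner, M. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.
- Nguyen, K., Ho, N., Pham, T., and Bui, H. Distributional sliced-Wasserstein and applications to generative modeling. ICLR, 2021.
- Niles-Weed, J. and Shkrob, J. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
- Zighem, A. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

## Appendix A. Proofs

### A.1 Preliminaries

We work in the log space, with measures on the unit ball $B_1\subset\mathbb R^N$ and $\hat f(\xi)=\int e^{-i\xi\cdot x}df(x)$. Implicit constants depend on $d$, $p$ and parameters declared fixed. Dyadic numbers are at least $1$, unless they denote levels of a function.

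We use two results of Zighem (2026).

- **Theorem 1.3 there.** If $\phi$ is a probability density supported in $B_1$ and $\mu,\nu\in\mathcal P(B_1)$, then $W_p^p(\mu,\nu)\le\frac{10^p}2\sum_{n\text{ dyadic}}n^{-p}\|(\mu-\nu)*n^N\phi(n\cdot)\|_1$.
- **Lemma 4.1 there.** If two compactly supported laws on $\mathbb R$ both dominate $h(t)dt$, and their distribution functions differ by at most $v\,h(t)$ almost everywhere, then their $W_\infty$ distance is at most $v$.

The norm $\|\cdot\|_{\mathcal A}$ is submultiplicative and invariant under dilations and modulations. It satisfies
$$\|g\|_\infty\le\|g\|_{\mathcal A}\lesssim\|g\|_{H^N}.\tag{1}$$
Functions on $\mathbb S$ are extended homogeneously of degree $0$. Writing $e=\theta+(e-\theta)$ and using Euler's identity gives, for $e,\theta\in\mathbb S$,
$$|\partial_e^ju(\theta)|\lesssim\sum_{i\le j}\varrho(e,\theta)^i|\nabla^iu(\theta)| .\tag{2}$$
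On $\Pi_n$ we use Bernstein's inequality $\|\nabla^jP\|_{L^q(\sigma)}\lesssim n^j\|P\|_{L^q(\sigma)}$ and Nikolskii's inequality $\|P\|_\infty\lesssim n^{D/q}\|P\|_{L^q(\sigma)}$, for $1\le q\le\infty$ (Dai and Xu, 2013).

Fix an integer $M\ge2N$, equal to $2N$ unless stated otherwise. For an integer $n\ge1$ and $\varrho=\varrho(\tau,\theta)$, put
$$k_{n,\tau}(\theta)=\Big(\frac{\sin(n\varrho/2)}{n\sin(\varrho/2)}\Big)^{2M}.$$
This is the $M$-th power of a polynomial in $\Pi_n$ of size $O((1+n\varrho)^{-2})$. It has values in $[0,1]$, equals $1$ at $\tau$, and is $\gtrsim1$ on $B(\tau,2/n)$. By Bernstein's inequality,
$$|\nabla^jk_{n,\tau}|\lesssim n^j(1+n\varrho)^{-M}\qquad(0\le j\le N).\tag{3}$$
Finally, let $H_n=\sup\{\|P\|_\infty:P\in\Pi_n,\ \|P\|_{L^p(\lambda)}\le1\}$. Since $\chi(1)=1$, we have $H_n\le K_n$.

**Lemma A.1.** *For $P\in\Pi_n$, $|t|\le n$ and $1\le q\le2$,*
$$\|\chi(|\xi|)e^{-it|\xi|}P\|_{\mathcal A}\lesssim n^{\gamma_q-1}\|P\|_{L^q(\sigma)},\tag{4}$$
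$$\|P\|_{L^p(\sigma)}\lesssim n^{-D/p}H_{Cn}\|P\|_{L^p(\lambda)}.\tag{5}$$

*Proof.* For a fixed $b\in C_c^\infty((0,\infty))$, let $T_bu=\mathcal F^{-1}[b(|\xi|)e^{-it|\xi|}u]$. In polar coordinates, $T_bu(z)=\int u(\theta)h(\theta\cdot z-t)\,d\sigma(\theta)$ with $h$ a Schwartz function. So $T_b:L^1(\sigma)\to L^1(B_\Lambda)$ has norm $O(\Lambda^D)$. From $L^2(\sigma)$, the norm is $O(\Lambda^{N/2})$ by Plancherel. By interpolation, it is $O(\Lambda^{\gamma_q-1})$ from $L^q(\sigma)$, as in Zighem (2026, Lemma 3.4).

Each $z_i^NT_\chi P$ is a sum of boundedly many terms $T_bu$, with $b$ in a fixed finite family and $\|u\|_q\lesssim n^N\|P\|_q$. The shell $|z|\sim\Lambda\ge n$ thus contributes $O((n/\Lambda)^N\Lambda^{\gamma_q-1}\|P\|_q)$. Summing over $B_n$ and the dyadic shells gives (4).

For (5), we may take $n$ an integer. Integrate $|P(\tau)|^p\le H_{Cn}^p\int|Pk_{n,\tau}|^pd\lambda$ against $d\sigma(\tau)$. ∎

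### A.2 Upper bound in Theorem 2.2

Let $\mu,\nu$ have sliced distance at most $\delta$. Put $f=\mu-\nu$ and $S=\sum_{n\text{ dyadic}}n^{-p}m(n)$. Since $m$ is nondecreasing, $m(k)\lesssim k^pS$ and $\sum n^{-p}m(Cn)\lesssim S$.

**Step 1: smooth test functions.** Let $T_k$ be the Chebyshev polynomial of degree $k\ge1$. It is $k^2$-Lipschitz on $[-1,1]$. The polynomial $\theta\mapsto\int T_k(\theta\cdot x)df(x)$ is therefore bounded by $2$ and has $L^p(\lambda)$ norm at most $k^2\delta$. Hence it is bounded by $2k\,m(k)\lesssim k^{p+1}S$.

The Chebyshev coefficients of $a\mapsto e^{-ira}$ are $O((1+|r|)^Jk^{-J})$ for each $J$. Thus $|\hat f(\xi)|\lesssim(1+|\xi|)^{\lceil p\rceil+3}S$. A cutoff and Fourier inversion give, for some $J_0=J_0(d,p)$,
$$\Big|\int\varphi\,df\Big|\lesssim S\,\|\varphi\|_{C^{J_0}(B_{3/2})}.\tag{6}$$

**Step 2: reduction to one frequency.** For dyadic $n$, let $\chi_n(\xi)=\chi(|\xi|/n)$, and let $\chi_0=1-\sum_n\chi_n$. By (1) and (6), $\|\chi_0\hat f\|_{\mathcal A}\lesssim S$. For a fixed smooth $\phi$, the rapid decay of $\hat\phi$ gives
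$$\|\chi_{n'}\hat f\,\hat\phi(\cdot/n)\|_{\mathcal A}\lesssim\min\{1,(n/n')^{p+1}\}\,\|\chi_{n'}\hat f\|_{\mathcal A}.$$
Zighem's theorem then yields $W_p^p\lesssim S+\sum_nn^{-p}\|\chi_n\hat f\|_{\mathcal A}$. Since $\|\chi_n\hat f\|_{\mathcal A}\lesssim1$, it suffices to prove
$$\|\chi_n\hat f\|_{\mathcal A}\lesssim n\delta K_{Cn}+S .\tag{7}$$

Call a function *negligible* if it and each of its derivatives are $O(n^{-J}S)$ for every $J$. By (1), negligible terms in $\hat f$ contribute $O(S)$ to (7).

**Step 3: polynomial smoothing of the slices.** Take a real even Schwartz function $\psi$ with $\hat\psi=1$ on $[-2,2]$ and $\hat\psi=0$ outside $[-3,3]$. Let $\psi_n=n\psi(n\cdot)$, and let $q_n$ be its Taylor polynomial of degree $100n$ at $0$. Since $|\psi_n^{(j)}|\lesssim n(3n)^j$, we have $\|q_n-\psi_n\|_{C^J[-10,10]}\lesssim_J e^{-n}$. Define the polynomial
$$U(\theta,t)=\int q_n(t-\theta\cdot x)\,df(x),$$
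and define $\tilde U$ in the same way with $\psi_n$.

By (6), for $\theta\in\mathbb S$, the difference $U-\tilde U$ is negligible on $|t|\le5$. Also by (6), all derivatives of $\tilde U$ are $O(|nt|^{-J}S)$ on $|t|\ge2$. For $\xi=r\theta$ with $n/2\le r\le2n$, we have $\hat f(\xi)=\int\tilde Ue^{-irt}dt$. Hence
$$\hat f(\xi)=\int_{-3}^3U(\theta,t)e^{-irt}dt+\text{negligible}.\tag{8}$$

Let $\Psi(s)=n(1+n|s|)^{-M'}$, where $M'=2$ if $p=1$ and $M'=2+Np/(p-1)$ otherwise. Put
$$\bar\mu=\tfrac12(\mu+\nu),\qquad w(\theta,t)=\int\Psi(t-\theta\cdot x)\,d\bar\mu(x).$$
Let $|t|\le5$ and $|a|,|b|\le1$. Treating $n|a-b|\le1$ and $n|a-b|>1$ separately gives
$$|q_n(t-a)-q_n(t-b)|\lesssim n|a-b|\,\big(\Psi(t-a)+\Psi(t-b)\big).$$
Let $\pi_\theta$ be an optimal coupling of the two slices. By Hölder's inequality,
$$|U|^pw^{1-p}\lesssim n^p\int|a-b|^p\big(\Psi(t-a)+\Psi(t-b)\big)\,d\pi_\theta(a,b).$$
Integrating, we obtain
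$$\int_{\mathbb S}\int_{-5}^5|U|^pw^{1-p}\,dt\,d\lambda\lesssim(n\delta)^p .\tag{9}$$

If $p=1$, then (4) and (5) give $\|\chi_ne^{-it|\xi|}U(\cdot,t)\|_{\mathcal A}\lesssim K_{Cn}\|U(\cdot,t)\|_{L^1(\lambda)}$ for $|t|\le3$. So (8) and (9) prove (7) in this case.

**Step 4: recentering when $p>1$.** For $y=(\theta,t)$ in the cube $[-5,5]^{N+1}$ and $x\in B_1$, let $v_x(y)=\Psi(t-\theta\cdot x)/w(y)$. Then
$$\int v_x\,d\bar\mu(x)=1,\qquad v_x\lesssim n^{M'},\qquad v_x(y')\lesssim(1+n|y-y'|)^{2M'}v_x(y).$$
Substitute $y_i=5\cos\vartheta_i$, and convolve in each $\vartheta_i$ with a normalized, fixed, sufficiently high power of the Fejér kernel of order $n$. This defines a positive operator $\mathcal J$ with values in the polynomials of degree $O(n)$. It satisfies $\mathcal J1=1$ and $\mathcal J[(1+n|\cdot-y|)^{2M'}](y)\lesssim1$.

The polynomials $u_x=\mathcal Jv_x$ therefore satisfy
$$\int u_x\,d\bar\mu(x)=1,\qquad 0\le u_x\lesssim v_x$$
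on the cube. By Markov's inequality, each of their derivatives grows at most polynomially in $n$.

Insert this partition of unity in (8). For each $x$, replace $[-3,3]$ by $[\theta\cdot x-3,\theta\cdot x+3]$. The change takes place in $2\le|t|\le4$, where $U$ is negligible. We obtain
$$\hat f(\xi)=\int e^{-i\xi\cdot x}\int_{-3}^3e^{-is|\xi|}P_{x,s}(\theta)\,ds\,d\bar\mu(x)+\text{negligible},$$
where $P_{x,s}(\theta)=(Uu_x)(\theta,\theta\cdot x+s)$ belongs to $\Pi_{Cn}$.

By dilation, submultiplicativity and (1), $\|\chi_ne^{-is|\xi|}P\|_{\mathcal A}\lesssim(1+n|s|)^N\|P\|_*$. So the main term contributes to (7) at most a constant times
$$K_{Cn}\int\!\!\int_{-3}^3(1+n|s|)^N\,\big\|(U/w)(\theta,\theta\cdot x+s)\big\|_{L^p(d\lambda(\theta))}\,\Psi(s)\,ds\,d\bar\mu(x).$$
Apply Hölder's inequality for the measure $\Psi(s)\,ds\,d\bar\mu(x)$. The factor coming from $(1+n|s|)^N$ is bounded, by the choice of $M'$. After the substitution $t=\theta\cdot x+s$, the $p$-th power of the other factor is at most the left side of (9). This proves (7). ∎

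### A.3 Lower bound in Theorem 2.2

Since $m$ is nondecreasing, we may assume that $n$ is a large integer. We may also assume $m(n)>0$. Taking the even or odd part of an extremal polynomial, we find $P\in\Pi_n$ of definite parity with
$$\|P\|_*=1,\qquad\|P\|_{L^p(\lambda)}\le2/K_n .$$
This includes the case $K_n=\infty$, because $\Pi_n$ has finite dimension. Then $P$ is the restriction of a homogeneous polynomial of degree $k\in\{n-1,n\}$.

**Step 1: a function whose slices are proportional to $P$.** Let $b(r)=\chi(|r|/200n)(\operatorname{sgn}r)^k$. Multiply $\mathcal F^{-1}b$ by a fixed even cutoff, supported in $[-1/4,1/4]$ and equal to $1$ near $0$. Call the Fourier transform of the result $b_1$. All Schwartz seminorms of $b_1-b$ are $O(n^{-J})$ for every $J$. Put
$$y(r)=\Big(\frac{\sin(r/24n)}{r/24n}\Big)^2,\qquad Y=\sum_{j=0}^n\binom{2n+1}jy^j(1-y)^{2n+1-j}.$$

The function $Y$ is even, has exponential type at most $1/4$, and vanishes to order $2n+2$ at $0$. It takes values in $[0,1]$ on $\mathbb R$, so its derivatives are bounded by $1$ there. Within complex distance $1$ of the real set $\{|r|\ge100n\}$, we have $|y|\le1/10$, and hence $|1-Y|\le2^{-n}$.

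Thus $G=b_1Y$ has type at most $1/2$, has the parity of $k$, and vanishes to order at least $2n+2$ at $0$. All Schwartz seminorms of $G-b$ are $O(n^{-J})$. Define real functions $f,f_0$ by
$$\hat f(\xi)=i^kP(\xi/|\xi|)\,G(|\xi|),\qquad \hat f_0(\xi)=i^kP(\xi/|\xi|)\,b(|\xi|).$$
Since $G(r)/r^k$ is even and entire, the Paley–Wiener theorem shows that $f$ is supported in $B_{1/2}$. Also $\int f=0$ and $\|f_0\|_1=1$. By (1) and Bernstein's inequality, $\|f-f_0\|_1=O(1/n)$. Here the vanishing of $G-b$ at $0$ absorbs the negative powers of $|\xi|$.

The slice of $f$ in direction $\theta$ is $P(\theta)\Gamma'(t)$, where $\hat\Gamma(r)=i^{k-1}G(r)/r$. The function $\Gamma$ is supported in $[-1/2,1/2]$. Comparison with $b(r)/r$ gives $|\Gamma(t)|\lesssim(1+n|t|)^{-2}$.

**Step 2: the measures.** Following an idea of Zighem (2026), we add a common background concentrated near the origin. We place it on spheres, so that it does not help transport in $\mathbb R^N$.

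Let $\mu_0$ be the mixture of the uniform laws on the centered spheres of radii $2^{-j}\in[1/n,1]$, with weights proportional to $2^j$. Let $Z$ be the union of these spheres. A sphere of radius $\rho$ has slices of density $\gtrsim1/\rho$ on $[-\rho/2,\rho/2]$. So the slices of $\mu_0$ have density $\gtrsim n(1+n|t|)^{-2}$ on $[-1/2,1/2]$. For $0<a\le1/2$, let
$$\mu=(1-a)\mu_0+a\frac{f_+}{\|f_+\|_1},\qquad\nu=(1-a)\mu_0+a\frac{f_-}{\|f_-\|_1}.$$
By Zighem's lemma, their slices in direction $\theta$ are at $W_\infty$ distance $O(a|P(\theta)|/n)$. Their sliced distance is thus $O(a/(nK_n))$. It is at most $\delta$ if $a=c\,m(n)$ with $c$ small.

**Step 3: the transport cost.** Let $\Phi$ be a real even Schwartz function with $\hat\Phi=1$ on $B_{400}$, and let $\Phi_n=n^N\Phi(n\cdot)$. Then $f_0=f_0*\Phi_n$. So $\varphi_0=(\operatorname{sgn}f_0)*\Phi_n$ is $O(1)$, is $O(n)$-Lipschitz, and satisfies $\int\varphi_0f_0=1$.

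For $\epsilon<1$, the $(\epsilon/n)$-neighborhood $Z_\epsilon$ of $Z$ fills a fraction $O(\epsilon)$ of each ball of radius $1/n$. Hence
$$\int_{Z_\epsilon}|f_0|\le\sup_y\int_{Z_\epsilon}|\Phi_n(x-y)|\,dx\lesssim\epsilon .$$
Fix $\epsilon$ small, and set $\varphi=\varphi_0\min\{1,n\,\mathrm{dist}(\cdot,Z)/\epsilon\}$. This function is $O(n)$-Lipschitz, vanishes on $Z$, and satisfies $\int\varphi f\ge1/2$ for large $n$.

Any coupling of $\mu$ and $\nu$ gives mass at most $2a$ to the complement of $Z\times Z$. Hölder's inequality therefore yields
$$a\lesssim\int\varphi\,d(\mu-\nu)\lesssim n\,a^{1-1/p}\,W_p(\mu,\nu).$$
Thus $W_p^p(\mu,\nu)\gtrsim n^{-p}m(n)$, which is the lower bound.

**The case $p=1$.** By (4) and (5), $K_n\lesssim(n/n')^DK_{Cn'}$ for $n\le n'$. Let $X=\sup_n\min\{1/n,\delta K_n\}$. If $X=0$, the sum also vanishes. Otherwise put $n'=1/(2CX)$. The dyadic terms with $n>n'$ sum to $O(X)$. If $n'\ge1$, then $\delta K_{Cn'}\le X$, so the remaining terms also sum to $O(X)$. ∎

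### A.4 Proof of Theorem 2.3

Let $a=\limsup_{n\to\infty}\log K_n/\log n$. If $s>1+a$ and $s\ne p$, then $m(n)\le C_{\lambda,s}\min\{1,n^s\delta\}$. Theorem 2.2 then gives $\Omega(\delta)\le C_{\lambda,s}\,\delta^{\min\{1,p/s\}}$.

Conversely, suppose that $\Omega(\delta)\le C\delta^{p\alpha}$ with $\alpha>0$. The lower bound with $n=1$ gives $\alpha\le1/p$. With $\delta=1/(nK_n)$, it gives $1+a\le1/\alpha$. Hence $\alpha(p,\lambda)=1/\max\{p,1+a\}$, and it remains to prove that $a=\iota$.

The next lemma uses the overlap argument of Córdoba (1977). Superpositions of thin plates also underlie the examples of Niles-Weed and Shkrob (2026).

**Lemma A.2.** *For each nonempty finite $E\subset\mathbb S$, there are signs such that $P=\sum_{\tau\in E}\pm k_{n,\tau}$ satisfies $\|P\|_*\gtrsim|E|\,\Delta_{1/n}(E)^{-1/2}$.*

*Proof.* Let $\phi_\tau=\mathcal F^{-1}[\chi(|\xi|)k_{n,\tau}]$ and $F=\sum_\tau|\phi_\tau|^2$. By Plancherel, $\int F\asymp|E|n^{-D}$. By (2), (3) and integration by parts,
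$$|\phi_\tau(z)|\lesssim n^{-D}(1+|\tau\cdot z|+|z|/n)^{-N}.$$
The plates $\{|\tau\cdot z|\le1,\ |z|\le n\}$ for $\tau$ and $\tau'$ intersect in volume $O(n^D/(1+n\sin\varrho(\tau,\tau')))$. Summing over the dyadic dilates of this intersection gives
$$\int|\phi_\tau\phi_{\tau'}|^2\lesssim n^{-3D}\sum_\pm\frac1{1+n\varrho(\pm\tau,\tau')} .$$
Taking the maximum in $\Delta_{1/n}(E)$ over all of $\mathbb S$ at most doubles it, as one sees by passing to a nearest point of $E$. So $\int F^2\lesssim n^{-3D}|E|\Delta_{1/n}(E)$.

For random signs, the inequalities of Khintchine and Hölder give
$$\mathbb E\|P\|_*\gtrsim\int F^{1/2}\ge\Big(\int F\Big)^{3/2}\Big(\int F^2\Big)^{-1/2}\gtrsim|E|\,\Delta_{1/n}(E)^{-1/2}.\qquad∎$$

**Proof that $a\ge\iota$.** Fix $\epsilon>0$ and a large $M$. Let $E$ be $r$-separated, let $n=\lceil r^{-1-\epsilon}\rceil$, and take $P$ from Lemma A.2. By (3), $|P|\lesssim1$ everywhere and $|P|\lesssim r^{\epsilon M-D}$ outside $E^r$. Since $\Delta_{1/n}(E)\le\Delta_r(E)$,
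$$K_{Mn}\gtrsim\frac{|E|\,\Delta_r(E)^{-1/2}}{\lambda(E^r)^{1/p}+r^{\epsilon M-D}} .$$
The numerator is at least $1$, so $K_{Mn}\gtrsim\min\{\mathcal I(r),r^{D-\epsilon M}\}$. Hence $(1+\epsilon)a\ge\min\{\iota,\epsilon M-D\}$. Let $M\to\infty$, and then $\epsilon\to0$.

**Proof that $a\le\iota$.** We show that $K_n\lesssim\mathcal I(c/n)\log^4n$ for integers $n\ge2$.

First let $u$ satisfy $|\nabla^ju|\lesssim n^j$ for $j\le N$. Suppose that its support has measure at most $v$ and lies in $B(e,\rho)$, with $\rho\gtrsim1/n$. Put $w(z)=1+|e\cdot z|/(n\rho)+|z|/n$. By (2) and Plancherel, $\|w^N\mathcal F^{-1}[\chi u]\|_2^2\lesssim v$. Also $\int w^{-2N}\lesssim\rho n^N$. By Cauchy–Schwarz,
$$\|u\|_*\lesssim(\rho\,n^Nv)^{1/2}.\tag{10}$$

Next we record a local Bernstein inequality. If $P\in\Pi_n$ and $|P|\le h(1+n\varrho(\cdot,\tau))^M$ on $\mathbb S$, then
$$|\nabla^jP|\lesssim hn^j\quad\text{on }B(\tau,2/n),\qquad j\le N.\tag{11}$$
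To see this, apply Bernstein's inequality to $Pk_{n,\tau}$ and divide by $k_{n,\tau}$.

Now let $P\in\Pi_n$ with $\|P\|_\infty=1$. Take a partition of unity $(\zeta_\tau)$ indexed by a maximal $1/n$-separated set, with $\zeta_\tau$ supported in $B(\tau,2/n)$ and $|\nabla^j\zeta_\tau|\lesssim n^j$. As in Peetre's maximal function, let $\theta_\tau$ maximize $|P(\theta)|(1+n\varrho(\theta,\tau))^{-M}$. Then $|P(\theta_\tau)|\gtrsim n^{-M}$, and
$$|P|\le|P(\theta_\tau)|\,(1+n\varrho(\cdot,\theta_\tau))^M .$$
By (11), $|P|\ge|P(\theta_\tau)|/2$ on $B(\theta_\tau,r)$, where $r=c/n$ with $c$ small.

Sort the indices $\tau$ into $O(\log^2n)$ groups according to the dyadic sizes $h$ of $|P(\theta_\tau)|$ and $\ell$ of $1+n\varrho(\theta_\tau,\tau)$. Fix a group. By (11), $|\nabla^j(P\zeta_\tau)|\lesssim h\ell^{-M}n^j$ within it. Let $E$ be a maximal $r$-separated subset of its points $\theta_\tau$. Then
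$$h\,\lambda(E^r)^{1/p}\lesssim\|P\|_{L^p(\lambda)}.\tag{12}$$
Assign each $\tau$ of the group to a point of $E$ within distance $r$ of $\theta_\tau$. For $E'\subset E$, let $u_{E'}$ be the sum of the $P\zeta_\tau$ assigned to $E'$. Suppose that $E'$ lies in a cap of radius $\rho\ge r$. Then $u_{E'}$ is supported in a cap of radius $O(\ell\rho)$, on a set of measure $O(|E'|(\ell/n)^D)$. Since $M\ge N/2$, (10) gives
$$\|u_{E'}\|_*\lesssim h\,(|E'|\rho/r)^{1/2}.\tag{13}$$

We exhaust $E$ greedily. Let $E_0$ be the set that remains. Splitting the sum in $\Delta_r(E_0)$ dyadically, we find a cap of some radius $\rho\ge r$ whose intersection $E'$ with $E_0$ satisfies $|E'|r/\rho\gtrsim\Delta_r(E_0)/\log n$. Remove $E'$. By (13),
$$\|u_{E'}\|_*\lesssim h\,|E'|\,\Delta_r(E_0)^{-1/2}\sqrt{\log n}.$$
During this process, $\Delta_r(E_0)$ is nonincreasing and stays in $[1,Cn^D]$. Let $G_j$ be the union of the sets removed while it lies in $[2^j,2^{j+1})$. If $G_j$ is nonempty, then $\Delta_r(G_j)<2^{j+1}$. By (12), these sets contribute at most a constant times
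$$h\,|G_j|\,\Delta_r(G_j)^{-1/2}\sqrt{\log n}\ \lesssim\ \mathcal I(r)\,\|P\|_{L^p(\lambda)}\sqrt{\log n}.$$
Summing over the $O(\log n)$ values of $j$ and over the groups finishes the proof. ∎

### A.5 Proofs of Corollary 2.4 and Proposition 3.1

Since $D\ge2$, summing over dyadic annuli shows that
$$\Delta_r(E)\lesssim1+r|E|\quad\text{if $E$ is $c|E|^{-1/D}$-separated.}\tag{14}$$
Also, the choices $k\asymp1/r$ for $p\le2$ and $k\asymp r^{-D}$ for $p\ge2$ realize
$$\max_{1\le k\lesssim r^{-D}}\frac{k^{1-1/p}}{(1+rk)^{1/2}}\asymp r^{-(\gamma_p-1-D/p)}.\tag{15}$$

*Proof of Corollary 2.4.* Singletons give $\iota\ge s/p$. Next take an $r$-separated set $E$ as in (14), with cardinality realizing (15). By averaging over rotations, some rotation of $E$ satisfies $\lambda(E^r)\lesssim|E|r^D$. Hence $\iota\ge\gamma_p-1$.

Every $r$-separated set satisfies $\Delta_r(E)\gtrsim1+r|E|$ and $\lambda(E^r)\ge|E|\inf_\theta\lambda(B(\theta,r/2))$. With (15), this gives the upper bound. The other claims follow from Theorem 2.3 and $\gamma_1-1=D$. ∎

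*Proof of Proposition 3.1.* For $\beta\le1$, the density is bounded below, so $s=D$.

Now fix $b>0$ and $p\le2$, and put $q=\binom{d-1}2$. For $A\in\mathbb S$, let $\rho=r+\varrho(A,\{\pm I_d/\sqrt d\})$. Add $cri$ to the $i$-th smallest eigenvalue of $A$ and renormalize. The new matrix lies in $B(A,r/4)$, and all its eigenvalue differences are $\gtrsim r$. Its largest consecutive gap is $\gtrsim\rho$, and at least $d-1$ pairs straddle that gap. So $V\gtrsim r^q\rho^{d-1}$ at this matrix.

The function $V^2$ is a homogeneous polynomial in the matrix entries. All $L^t$ quasi-norms on a Euclidean ball are equivalent on polynomials of bounded degree. After rescaling, this gives
$$\lambda_\beta(B(A,r/2))\gtrsim r^{D+bq}\rho^{b(d-1)}.$$

Let $E$ be $r$-separated. At the cost of a factor $O(\log(1/r))$ in the ratio defining $\mathcal I(r)$, we may pass to a subset whose points have comparable $\rho$ and the same nearest pole $\pm I_d/\sqrt d$. Then $\Delta_r(E)\gtrsim1+|E|r/\rho$. As $p\le2$, the ratio is at most a constant times
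$$(\rho/r)^{1-1/p}\big(r^{D+bq}\rho^{b(d-1)}\big)^{-1/p}.$$
This is largest at $\rho\asymp r$ or $\rho\asymp1$. Hence $p\iota\le D+bq+\max\{b(d-1),p-1\}$.

For the converse, the set $E=\{I_d/\sqrt d\}$ gives the first value, since $V\lesssim r^{q+d-1}$ on $E^r$. For the second, take about $1/r$ equally spaced points on the unit circle of $\mathrm{span}(I_d,e_1e_1^T)$. Then $V\lesssim r^q$ on $E^r$, and $\Delta_r(E)\lesssim\log(1/r)$. Finally $1+\iota\ge\gamma_p>p$, so Theorem 2.3 gives the formula. ∎

### A.6 Proof of Theorem 2.5

Here $K_n$ and $H_n$ refer to $\hat\lambda$. Constants may depend on $\kappa$ and $\varepsilon$, and in part 2 on $\lambda$. Since $W_p\le2R$, we may take $L$ large.

**Part 1.** It suffices to prove that, with probability at least $1-\varepsilon$,
$$\|P\|_{L^{\min\{p,2\}}(\sigma)}\lesssim\|P\|_{L^p(\hat\lambda)}\quad\text{for all }P\in\Pi_{c/\eta_L}.\tag{16}$$
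Indeed, (4) then gives $K_n\lesssim n^{\gamma_p-1}$ for $n\le c/\eta_L$. Theorem 2.2 yields
$$\Omega(\delta)\lesssim\sum_{n\text{ dyadic}}n^{-p}\min\{1,n^{\gamma_p}\delta\}+\eta_L^p\lesssim\omega_p(\delta)^p+\eta_L^p .$$

*Case $p\le2$.* Let $r=C\eta_L$ with $C$ large. By Chernoff's bound and a union bound over a net, with probability tending to one every cap of radius $r$ has $\hat\lambda$-mass $\gtrsim r^D$. A polynomial of degree at most $1/(2r)$ has modulus at least half its maximum on such a cap. So $H_{1/(2r)}\lesssim r^{-D/p}$, and (5) gives (16).

*Case $p>2$.* We use a local Remez argument in the spirit of Kovrijkine (2001), at a random radius. It relies on two classical facts.

- A polynomial $Q$ of degree at most $j$ on a ball of $\mathbb R^D$ satisfies $|Q|\ge(9D)^{-j}\sup|Q|$ on at least half of the ball (Brudnyi and Ganzburg, 1973).
- For a class of VC dimension $v$, a sample of $l\ge Cv$ independent points meets every member of probability at least $1/2$, except with probability $e^{-cl}$ (Haussler and Welzl, 1987).

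Let $n=\lfloor(L/T)^{1/D}\rfloor$, where $T$ is a large constant chosen below. Fix an integer $C_1\ge18eD(M+1)$. For $\theta\in\mathbb S$ and an integer $1\le k\le n$, view $B(\theta,k/n)$ as a Euclidean ball through the exponential map. Consider its subsets $\{|Q|\ge t\}$ with $\deg Q\le C_1k$. Call $k$ *good for $\theta$* if each such subset that fills at least half of the ball contains some $A_i$.

These subsets have VC dimension $O(k^D)$. The law $\lambda$ dominates $c(k/n)^D$ times the uniform law of the ball. So the sample contains a binomial number of independent uniform points of the ball, with mean $\gtrsim Tk^D$. For $T$ large, we obtain
$$\mathbb P(k\text{ is not good for }\theta)\lesssim e^{-k^D}.\tag{17}$$

Let $P\in\Pi_n$ and $G_\theta=Pk_{n,\theta}$. Along each geodesic through $\theta$, this is a trigonometric polynomial of degree at most $(M+1)n$. Its Taylor polynomial $Q$ of degree $C_1k$ at $\theta$ therefore satisfies
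$$|G_\theta-Q|\le\big(e(M+1)/C_1\big)^{C_1k}\|G_\theta\|_\infty\quad\text{on }B(\theta,k/n).$$
If $k$ is good, some $A_i$ in this ball satisfies $|P(\theta)|=|Q(\theta)|\le(9D)^{C_1k}|Q(A_i)|$. Hence
$$|P(\theta)|\le e^{Ck}\Big(\sum_i\frac{|P(A_i)|^p}{(1+n\varrho(\theta,A_i))^N}\Big)^{1/p}+2^{-k}\|G_\theta\|_\infty .\tag{18}$$

By Nikolskii's inequality and (3), $\int\|G_\theta\|_\infty^2\,d\sigma(\theta)\lesssim\|P\|_{L^2(\sigma)}^2$. Fix $k_0$ so that $2^{-k_0}\|G_\theta\|_\infty$ has $L^2(\sigma)$ norm at most $\|P\|_{L^2(\sigma)}/4$.

Let $k(\theta)$ be the least good integer in $[k_0,n]$, and let $X$ be the set of $\theta$ for which there is none. By (17), $\mathbb E\,\sigma(X)\lesssim e^{-n^D}$. So, with probability tending to one, Nikolskii's inequality gives $\|P1_X\|_{L^2(\sigma)}\le\|P\|_{L^2(\sigma)}/4$ for all $P\in\Pi_n$.

Apply (18) outside $X$, and absorb these two terms. Hölder's inequality with $1/2=1/p+1/q$ gives
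$$\|P\|_{L^2(\sigma)}\lesssim\big\|1_{X^c}\,e^{Ck(\cdot)}\big\|_{L^q(\sigma)}\Big(n^{-D}\sum_i|P(A_i)|^p\Big)^{1/p}.$$
The second factor is $O(\|P\|_{L^p(\hat\lambda)})$. The first does not depend on $P$, and $q<\infty$ because $p>2$. By (17), the expectation of its $q$-th power is at most
$$e^{Cqk_0}+C\sum_{k>k_0}e^{Cqk-(k-1)^D}\lesssim1,$$
since $D\ge2$. Markov's inequality proves (16).

**Part 2.** For $n=CL^{1/D}$ with $C$ large, $\dim\Pi_n>2L$. So $K_n=\infty$ for any $L$ directions, and Theorem 2.2 gives $\Omega(0)\gtrsim L^{-p/D}$. This settles $p>2$.

Let $p\le2$. Choose a small cap $U$ such that $\lambda$ has bounded density on the concentric cap of twice the radius. Let $h=c_0\eta_L$. For $c_0$ small, each cap of radius $h$ in $U$ has zero $\hat\lambda$-mass with probability at least $L^{-1/4}$.

Fix $T\ge1$ and let $n=\lceil T/h\rceil$. The implicit constants below do not depend on $T$. Place $n$ caps of radius $cn^{-1/D}$ in $U$, at mutual distances at least $cn^{-1/D}$. Each contains $\gtrsim h^{1-D}/T$ disjoint caps of radius $h$, and this number exceeds $L^{1/3}$ for large $L$.

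Multinomial counts are negatively associated. So, with probability at least $1-n\exp(-L^{1/12})$, each of the $n$ caps contains an empty cap of radius $h$. Choose one in each, and let $E$ be the set of their centers. By (14), $\Delta_{1/n}(E)\lesssim1$.

By Chernoff's bound and a net, with probability tending to one we also have $\hat\lambda(B(\tau,\rho))\lesssim\rho^D$ for all $\tau\in U$ and all $\rho\ge h$. Take $P$ from Lemma A.2, so that $\|P\|_*\gtrsim n$. Since $\sum_{\tau\in E}k_{n,\tau}\lesssim1$,
$$\int|P|^p\,d\hat\lambda\lesssim\sum_{\tau\in E}\int k_{n,\tau}\,d\hat\lambda\lesssim n\sum_{j\ge0}(2^jh)^D(2^jnh)^{-M}\lesssim\frac{n^{1-D}}T .$$
Therefore $K_{Mn}\gtrsim T^{1/p}n^{\gamma_p-1}$.

Theorem 2.2 now provides $\mu,\nu$ with $W_p(\mu,\nu)\ge c_1/n$ and sliced distance $\delta\lesssim T^{-1/p}n^{-\gamma_p}$. Thus $\omega_p(\delta)\lesssim T^{-1/(p\gamma_p)}/n$. Given $C$, choose $T$ so large that $C\omega_p(\delta)\le c_1/(2n)$. Then
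$$W_p(\mu,\nu)-C\omega_p(\delta)\ge\frac{c_1}{2n}\gtrsim\frac{\eta_L}T .\qquad∎$$
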